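\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cL}{{\cal L}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\den}[1]{[\![#1]\!]^{\cal I}}
\newcommand{\val}{\mathop{\rm val}}

\title{Completeness of Quantitative Constraint Logic Programming:
A Dichotomy for Continuous Combination Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Riezler's quantitative constraint logic programming, each positive value in
the minimal model is the value of a finite proof tree. This was proved for
clauses that multiply the minimum of their body weights by a factor. Weighted
grammars also use other modes of combination.

We prove completeness for all finite programs with monotone modes in which no
loop amplifies a weight, over arbitrary constraint languages closed under
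renaming and conjunction. At any fixed threshold, such a program is even
equivalent to a finite unweighted one.

For continuous modes we prove a converse. Consider all programs obtained from a
finite set of weighted rules by copying rules, adding arguments and constraints,
and lowering factors. If no simple cycle of rules amplifies, both results hold for
all these programs. Otherwise one of them has a $\Pi^0_2$-complete consequence
problem, so that no effective calculus is sound and complete for it. For
continuous semialgebraic modes and algebraic data, it is decidable which case
holds.
\end{abstract}

\section{Introduction}

A weighted constraint logic grammar (CLG) ranks the analyses of an input by
numbers computed from the clauses used. Riezler \cite{Riezler} gave such grammars
a model theory by combining the quantitative deduction of van Emden \cite{Emden}
with the constraint logic programming (CLP) scheme of H\"ohfeld and Smolka
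\cite{HS}. His main result is soundness and completeness of a proof procedure.
Completeness is meant exactly: a positive weight in the minimal model is attained
by a single finite proof. In grammatical terms, a best analysis exists.

The result is proved for one mode of combining weights, a factor times a minimum.
It is suggested in \cite{Riezler} that other monotone modes would serve equally
well, in particular the products of \cite{Eisele} and the sums of \cite{Erbach}.
The proof, however, uses the fact that only finitely many proof values exceed a
given positive number. For other modes this fact can fail while completeness
survives, and completeness can fail as well.

Our purpose is to locate the boundary. We show that it depends on the loops of a
program. A loop \emph{amplifies} a derivable weight $y$ if it turns $y$ into
something greater than both $y$ and its own output on the weight $0$. For finite
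programs without amplifying loops we prove completeness, assuming only that the
modes are monotone. We also show that the tuples of weight at least $v$ are then
defined by a finite unweighted program. For continuous modes we prove that the
condition is necessary, once one asks for completeness of all programs that share
a given backbone of rules and upper bounds on the factors. In that setting only
simple cycles need to be inspected, and failure cannot be repaired by any effective
calculus.

Earlier work offers two kinds of completeness theorems. For general continuous
connectives, fuzzy and multi-adjoint logic programming provide approximate
completeness \cite{Vojtas,Medina}. That the limit need not be reached has been
known since \cite{KS}. Exact results are available for conjunctive connectives,
whose value is bounded by each argument. See \cite{Paulik} for fuzzy resolution,
\cite{QLP} for qualified logic programs and \cite{Lanzinger} for Datalog over
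t-norms. The constraint schemes of \cite{BMR,SQCLP} are also conjunctive, and
further sufficient conditions for termination are given in \cite{Damasio}. For
arbitrary conjunctive modes, attainment follows from the theorems of Higman and
Kruskal \cite{Higman,Kruskal}. The corresponding fact about real functions was
noted by Friedman; see \cite[Prop.~2.1]{BNP}. We claim no novelty for attainment in
that case. Our condition also admits non-conjunctive modes inside recursion, and it
comes with a converse and with the elimination of weights.

For finitely many ground atoms, convergence has been studied through superior and
weakly superior functions \cite{Knuth,RR}, closed weight algebras \cite{MV} and
stable semirings \cite{Khamis,Frisk}. In CLP there are infinitely many ground atoms,
and deleting a loop from a proof may violate its constraints. Our criterion
accordingly detects failures that the iteration of no single loop reveals
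(Example~\ref{ex:rot}). As a by-product, our methods decide membership in the sets
of generalized fusible numbers generated by linear functions, a question left open
in \cite{BNP} (see Corollary~\ref{cor:fus} for the model of computation).

\section{Constraint Languages and Constraint Logic Programs}

We recall what is needed from \cite{HS}.

\begin{definition}[constraint language]
A constraint language $\cL$ has an infinite set of variables, a set of constraints
and a nonempty set of interpretations. Each constraint $\phi$ has a finite set
${\sf V}(\phi)$ of variables. Each interpretation $\cI$ has a nonempty domain
${\cal D}$ and gives $\phi$ a set $\den{\phi}$ of variable assignments, its
solutions. Whether $\alpha\in\den{\phi}$ depends only on the restriction of
$\alpha$ to ${\sf V}(\phi)$.
\end{definition}

All constraint languages are assumed closed under finite conjunction, including the
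empty one, and under renaming. The latter means that for each finite permutation
$\rho$ of the variables there is a constraint $\phi\rho$, with variables
$\rho({\sf V}(\phi))$, such that $\alpha\in\den{\phi\rho}$ iff
$\alpha\circ\rho\in\den{\phi}$.

An \emph{atom} $r(\vec x)$ consists of a new relation symbol and pairwise distinct
variables. An \emph{unweighted program} is a finite set of clauses
$r(\vec x)\leftarrow\phi\;\&\;q_1(\vec x_1)\;\&\cdots\&\;q_k(\vec x_k)$. Its minimal
model over $\cI$ consists of the least relations closed under these clauses.

A \emph{Prolog constraint language} has a single interpretation, whose domain is the
set of ground terms over a finite signature. Its constraints are conjunctions of
equations and of atomic formulae defined by a fixed finite pure Prolog program, read
in the least Herbrand model. We use the standard fact that pure Prolog defines
exactly the recursively enumerable (r.e.) relations.

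\section{Quantitative CLP with Arbitrary Combination Modes}

\subsection{Syntax and Declarative Semantics}

\begin{definition}[program]
A \emph{mode} is a function $g:[0,1]^k\to[0,1]$, $k\geq0$, that is nondecreasing in
each argument. A \emph{program} $\cP$ over $\cL$ is a finite set of clauses
\[
c:\qquad r(\vec x)\leftarrow_f\phi\;\&\;g(q_1(\vec x_1),\ldots,q_k(\vec x_k)),
\]
each with a constraint $\phi$, a mode $g$ and a factor $f\in(0,1]$. We write
$\hat c$ for the function $f\cdot g$.
\end{definition}

The programs of \cite{Riezler} are those in which every mode is $\min$, with
$\min\emptyset=1$. Whenever we speak of a clause $c$, its parts are named as above.

\begin{definition}[model]
A \emph{model} $\cA$ of $\cP$ over $\cI$ assigns a weight
$\mu(\vec d;r^\cA)\in[0,1]$ to each relation symbol $r$ and tuple $\vec d$ of its
arity, in such a way that for every clause $c$ and every $\alpha\in\den{\phi}$,
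\[
\mu(\alpha(\vec x);r^\cA)\geq
\hat c\bigl(\mu(\alpha(\vec x_1);q_1^\cA),\ldots,\mu(\alpha(\vec x_k);q_k^\cA)\bigr).
\]
\end{definition}

The constant weight 1 gives a model, and by monotonicity the pointwise infimum of all
models over $\cI$ is a model. This is the \emph{minimal model}. For $v\in(0,1]$, the
\emph{$v$-cut} of $r$ is the set of tuples whose weight for $r$ in the minimal model
is at least $v$. A \emph{goal} has the form $G=r(\vec x)\;\&\;\chi$, where $\chi$ is a
constraint. The formula $\psi\;{}_v\!\!\rightarrow G$ is a \emph{logical consequence}
of $\cP$ if, in every model $\cA$, each solution $\alpha$ of $\psi$ solves $\chi$ and
satisfies $\mu(\alpha(\vec x);r^\cA)\geq v$.

The next definition separates the numerical side of a proof from its constraints.

\begin{definition}[shape]
The \emph{shapes} of sort $r$, their values, and their realizability over $\cI$ are
defined inductively.
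\begin{enumerate}
\item $\bot_r$ is a shape of sort $r$. It has value $0$ and is realizable at every
tuple.
\item If $c$ is a clause and $t_i$ is a shape of sort $q_i$ for each $i$, then
$c(t_1,\ldots,t_k)$ is a shape of sort $r$ with value
$\hat c(\val t_1,\ldots,\val t_k)$. It is realizable at $\vec d$ if there is
$\alpha\in\den{\phi}$ with $\alpha(\vec x)=\vec d$ such that each $t_i$ is realizable
at $\alpha(\vec x_i)$.
\end{enumerate}
$W_r$ is the set of values of all shapes of sort $r$, realizable or not.
\end{definition}

\begin{definition}[damped program]
A \emph{loop} $C$ at $r$ is a shape of sort $r$ in which one proper subshape of sort
$r$ has been replaced by a hole. Its value $h_C(y)$ is a nondecreasing function of the
weight $y$ put into the hole. The program is \emph{damped} if for all $r$, all loops
$C$ at $r$ and all $y\in W_r$,
\begin{equation}\label{eq:damp}
h_C(y)\leq y\quad\mbox{or}\quad h_C(y)=h_C(0).
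\end{equation}
A loop \emph{amplifies} $y\in W_r$ if (\ref{eq:damp}) fails, that is, if
$h_C(y)>\max\{y,h_C(0)\}$.
\end{definition}

Call an infinite sequence $w_1,w_2,\ldots$ in a partial order \emph{bad} if there are
no $i<j$ with $w_i\geq w_j$. Call a set \emph{good} if it contains no bad sequence,
that is, if it is well-quasi-ordered by $\geq$. Finite unions and finite products of
good sets are good. A subset of a good set has finitely many maximal elements, and each
of its elements lies below one of them \cite{Higman}. In $[0,1]$ the bad sequences are
the strictly increasing ones.

The following lemma replaces the counting argument of \cite{Emden,Riezler}. Its proof
combines the minimal bad sequence method of \cite{NW} with an induction over sorts.

\begin{lemma}\label{lem:good}
If $\cP$ is damped, then every $W_r$ is good.
\end{lemma}

\begin{proof}
Call a shape \emph{reduced} if $\val s\leq\val s'$ whenever $s$ is one of its subshapes
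and $s'\neq\bot$ is a proper subshape of $s$ of the same sort. Every value belongs to a
reduced shape. Indeed, take a shape of the given sort and value with the fewest clause
nodes. If $s=C[s']$ violated the condition, then by (\ref{eq:damp}) we could replace
$s'$ by $\bot$ without changing the value.

We call sets and sequences of shapes good or bad according to their values. Let $N$ be
a set of relation symbols of $\cP$. Let $Y=(Y_q)_q$ be a family of good sets of reduced
shapes of the respective sorts, with $\bot_q\in Y_q$. Let $R(N,Y)$ be the least family
that contains $Y$ and contains every reduced shape $c(s_1,\ldots,s_k)$ such that the
head symbol of $c$ is in $N$ and all $s_i$ are in $R(N,Y)$. We show by induction on
$|N|$ that, for all $Y$, every $R(N,Y)_r$ is good. The lemma is the case in which $N$
contains all symbols and $Y_q=\{\bot_q\}$.

For $r\notin N$ we have $R(N,Y)_r=Y_r$, which also settles $N=\emptyset$. Let $r\in N$
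and suppose that $R(N,Y)_r$ has a bad sequence. Choose one, $t_1,t_2,\ldots$, in which
each $t_n$ has the least size possible after $t_1,\ldots,t_{n-1}$. Let $Z$ consist of
the members of $R(N,Y)_r\setminus\{\bot_r\}$ that are proper subshapes of some $t_n$.

The set $Z$ is good. Otherwise let $z_1,z_2,\ldots$ be bad, with $z_j$ a proper
subshape of $t_{n_j}$. After dropping an initial segment we may assume $n_1\leq n_j$ for
all $j$. If $i<n_1$ and $\val t_i\geq\val z_j$, then $\val t_i\geq\val t_{n_j}$ because
$t_{n_j}$ is reduced, and this is impossible. Hence
$t_1,\ldots,t_{n_1-1},z_1,z_2,\ldots$ is bad, contrary to the choice of $t_{n_1}$.

Let $Y'$ be $Y$ with $Z$ added to $Y_r$. Every member $s$ of $R(N,Y)$ that is a proper
subshape of some $t_n$ lies in $R(N\setminus\{r\},Y')$. To see this, note that $s$ is
in $Y'$ if it has sort $r$ or is in $Y$. Otherwise its head symbol is in
$N\setminus\{r\}$, and we apply induction on size to its immediate subshapes.

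Only finitely many $t_n$ lie in the good set $Y_r$. So infinitely many have the form
$c(s^n_1,\ldots,s^n_k)$ with the same $c$ and with all $s^n_i$ in
$R(N\setminus\{r\},Y')$. By the induction hypothesis and closure under products, there
are two such indices $m<n$ with $\val s^m_i\geq\val s^n_i$ for all $i$. Then
$\val t_m\geq\val t_n$, a contradiction. \qed
\end{proof}

\begin{theorem}[definiteness]\label{thm:def}
Let $\cP$ be a program and $\cI$ an interpretation.
\begin{description}
\item[(i)] If a shape $t$ of sort $r$ is realizable at $\vec d$, then
$\val t\leq\mu(\vec d;r^\cA)$ in every model $\cA$ over $\cI$.
\item[(ii)] If all $W_r$ are good, in particular if $\cP$ is damped, then the minimal
model $\cA$ satisfies
$\mu(\vec d;r^\cA)=\max\{\val t\mid t\mbox{ of sort $r$ is realizable at }\vec d\}$.
\end{description}
\end{theorem}

\begin{proof}
Claim (i) follows by induction on $t$ from monotonicity. In (ii) the maximum exists,
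since it is taken over a nonempty subset of $W_r$. By (i) it suffices to show that these
maxima form a model. Given $c$ and $\alpha\in\den{\phi}$, choose $t_i$ attaining the
maximum for $q_i$ at $\alpha(\vec x_i)$. Then $c(t_1,\ldots,t_k)$ is realizable at
$\alpha(\vec x)$, which gives the required inequality. \qed
\end{proof}

\begin{example}\label{ex:toy}
Suppressing arguments and constraints, consider the clauses
\[
p\leftarrow_1,\qquad q\leftarrow_1,\qquad a\leftarrow_\tau,\qquad
s\leftarrow_1\max\{0,p+a-1\},\qquad p\leftarrow_1(s+q)/2 .
\]
The last mode can exceed its argument $s$, and it is used recursively. For $\tau=1/2$ the
set $W_p$ contains $1/2+2^{-n}$ for all $n\geq1$, so infinitely many values lie above
$1/2$. We shall see in Example~\ref{ex:cont} that this program is nevertheless damped.
\end{example}

\subsection{Operational Semantics}

\begin{definition}[proof tree]
A tree for an atom $r(\vec y)$ is either a leaf $\bot_r$, or a variant of a clause with
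head $r(\vec y)$ together with a tree for each of its body atoms. The variables of a
variant that are not in its head are \emph{local}. A \emph{proof tree} for
$G=r(\vec x)\;\&\;\chi$ is a finite tree for $r(\vec x)$ such that
\begin{enumerate}
\item the sets of local variables of its nodes are disjoint from each other and from
${\sf V}(G)$, and
\item the conjunction of $\chi$ and all constraints in the tree, called the
\emph{answer}, is satisfiable.
\end{enumerate}
Forgetting the renamings leaves a shape, whose value is the value of the proof tree.
\end{definition}

When all modes are $\min$, a proof tree of positive value has no leaf $\bot$, and we
recover the proof trees of \cite{Riezler}.\footnote{We make the separation of local
variables explicit and postpone constraint simplification until the tree is finished.}
In general an atom may be left unproved at weight $0$, as in \cite{Vojtas}, because a mode
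can be positive when one argument vanishes.

\begin{lemma}\label{lem:lift}
Let $G=r(\vec x)\;\&\;\chi$ and $\beta\in\den{\chi}$. A shape $t$ of sort $r$ is
realizable at $\beta(\vec x)$ iff $G$ has a proof tree of shape $t$ whose answer has a
solution in $\cI$ that agrees with $\beta$ on ${\sf V}(G)$.
\end{lemma}

\begin{proof}
A solution of the answer, composed with the renaming used at a node, witnesses
realizability at that node. This gives one direction.

For the other we prove the following by induction on $t$. If $U$ is a finite set of
variables containing $\vec y$, and $t$ is realizable at $\gamma(\vec y)$, then
$r(\vec y)$ has a tree of shape $t$, with disjoint sets of local variables outside $U$,
whose constraints are all solved by an assignment agreeing with $\gamma$ on $U$.

The case $t=\bot_r$ is trivial. Let $t=c(t_1,\ldots,t_k)$ have the witness $\alpha$.
Rename $c$ by some $\rho$ that sends its head variables to $\vec y$ and its local
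variables outside $U$. Change $\gamma$ so that $\gamma(\rho(z))=\alpha(z)$ for each local
$z$. Now $\gamma$ solves $\phi\rho$, and $t_i$ is realizable at $\gamma(\rho(\vec x_i))$.
Apply the hypothesis to $t_1,\ldots,t_k$ in turn, each time adding to $U$ all variables
used so far. No step disturbs a constraint already solved. \qed
\end{proof}

\begin{theorem}[soundness]
For every program $\cP$, if $G$ has a proof tree with answer $\psi$ and value $v$, then
$\psi\;{}_v\!\!\rightarrow G$ is a logical consequence of $\cP$.
\end{theorem}

\begin{proof}
Each solution of $\psi$ solves $\chi$. Apply Lemma~\ref{lem:lift} and
Theorem~\ref{thm:def}(i) to it. \qed
\end{proof}

We use completeness in the sense of \cite{Riezler}. The proof procedure is
\emph{complete for $\cP$} if the following holds for every $\cI$ with minimal model
$\cA$, every goal $G=r(\vec x)\;\&\;\chi$ and every $\beta\in\den{\chi}$. If
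$\mu(\beta(\vec x);r^\cA)=v>0$, then $G$ has a proof tree of value $v$ whose answer has a
solution in $\cI$ agreeing with $\beta$ on ${\sf V}(G)$.

\begin{theorem}[completeness]\label{thm:comp}
The proof procedure is complete for every damped program.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:def}(ii) supplies a shape of value $v$ realizable at $\beta(\vec x)$,
and Lemma~\ref{lem:lift} turns it into a proof tree. \qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:good} does not use linearity of the order. Suppose that the weights form a
complete lattice with least element $0$, that each $\hat c$ preserves binary joins in each
argument, and that (\ref{eq:damp}) holds. The values realizable at a tuple then have
finitely many maximal elements. Distributing $\hat c$ over their joins, in the proof of
Theorem~\ref{thm:def}, shows that these joins form the minimal model. So every weight in
that model is the join of the values of finitely many proof trees.
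\end{remark}

We return to $[0,1]$ and strengthen completeness. Although infinitely many values may lie
on either side of a threshold, finitely much information about a proof suffices to compare
it with the threshold. An \emph{automaton} has a finite set of states for each sort, a
state for each $\bot_r$, and a transition $c(s_1,\ldots,s_k)\mapsto s$ for each clause and
each tuple of states of the right sorts. It thus assigns a state to every shape.

The link between well-quasi-orders and regularity goes back to \cite{EHR}. For weight
structures in which only finitely many values precede a given one, a related
recognizability result is in \cite{Droste}. We call a program \emph{semialgebraic} if its
factors are algebraic and the graphs of its modes are given by Boolean combinations of
polynomial inequalities with algebraic coefficients.

\begin{lemma}\label{lem:aut}
Let $\cP$ be damped, $r_0$ a sort and $v\in(0,1]$. There is an automaton in which the state
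of a shape of sort $r_0$ determines whether its value is less than, equal to or greater
than $v$. If $\cP$ is semialgebraic and $v$ is algebraic, such an automaton, with its
states so labeled, can be computed.
\end{lemma}

\begin{proof}
A \emph{test} is a pair $(r,u)$ with $u\in W_r$. For a clause $c$ with head symbol $r$, let
$M(c,u)$ be the set of maximal elements of
$\{\vec w\in W_{q_1}\times\cdots\times W_{q_k}\mid\hat c(\vec w)\leq u\}$. By
Lemma~\ref{lem:good} it is finite, and for $\vec w$ in this product,
\begin{equation}\label{eq:test}
\hat c(\vec w)\leq u\quad\mbox{iff}\quad
\vec w\leq\vec m\mbox{ for some }\vec m\in M(c,u).
\end{equation}
Draw an edge from $(r,u)$ to $(q_i,m_i)$ for all such $c$, $\vec m$ and $i$. Each test has
finitely many successors.

Fix an edge, and let $e(w)$ be $\hat c(\vec m)$ with $m_i$ replaced by $w$. Then $e$ maps
$W_{q_i}$ into $W_r$ and $e(m_i)\leq u$. By maximality of $\vec m$, we have $e(w)>u$ for
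every $w\in W_{q_i}$ above $m_i$. The other coordinates of $\vec m$ are values of shapes.
So by composition, a nonempty path from $(r,u)$ to $(r,u')$ yields a loop $C$ at $r$ with
\[
h_C(u')\leq u,\qquad h_C(w)>u\quad\mbox{for all }w\in W_r\mbox{ with }w>u'.
\]
If $u'<u$, then $h_C(u)>u\geq h_C(u')\geq h_C(0)$, and $C$ amplifies $u$. Therefore
$u'\geq u$. An infinite path without repeated tests would thus give a strictly increasing
sequence in some $W_r$. There is none, so by K\"onig's lemma only finitely many tests are
reachable from any one test.

Let $u^-$ be the largest element of $W_{r_0}$ below $v$, and $u^+$ the largest one not
above $v$. Let $T$ be the finite set of tests reachable from $(r_0,u^-)$ and $(r_0,u^+)$,
including these two. Give a shape $t$ of sort $r$ the state
$\{(r,u)\in T\mid\val t\leq u\}$. By (\ref{eq:test}), this state is determined by the root
clause and the states of the immediate subshapes. For sort $r_0$ we have $\val t<v$ iff
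$\val t\leq u^-$, and $\val t\leq v$ iff $\val t\leq u^+$. This proves existence.

For the effective claim, enumerate all automata whose states of sort $r_0$ are labeled by
$[0,v)$, $\{v\}$ or $(v,1]$. For each, ask whether there are intervals
$J_s\subseteq[0,1]$, possibly empty and with open or closed ends, such that
\begin{itemize}
\item $0\in J_s$ if $s$ is the state of some $\bot_r$;
\item $\hat c(J_{s_1}\times\cdots\times J_{s_k})\subseteq J_s$ for every transition
$c(s_1,\ldots,s_k)\mapsto s$;
\item $J_s$ is contained in the label of $s$ if $s$ has sort $r_0$.
\end{itemize}
This is a first-order sentence about the real field, hence decidable \cite{Tarski}. If it
holds, then by induction every shape with state $s$ has its value in $J_s$, so the labels
are correct. Conversely, suppose the labels are correct, and let $J_s$ be the convex hull
of the values of shapes with state $s$. Each point of $J_{s_1}\times\cdots\times J_{s_k}$
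lies between two tuples of such values, so the second condition holds by monotonicity. The
other two are immediate. The search therefore ends with a correct automaton. \qed
\end{proof}

\begin{theorem}[elimination of weights]\label{thm:elim}
Let $\cP$ be a damped program over $\cL$, $r_0$ a relation symbol and $v\in(0,1]$. There is
a finite unweighted program over $\cL$ that defines the $v$-cut of $r_0$ over every
interpretation. It can be computed if $\cP$ is semialgebraic and $v$ is algebraic.
\end{theorem}

\begin{proof}
Take the automaton of Lemma~\ref{lem:aut} and a new symbol $r^s$ for each state $s$ of sort
$r$. Include the fact $r^s(\vec x)$ if $s$ is the state of $\bot_r$. For each transition
$c(s_1,\ldots,s_k)\mapsto s$ include
\[
r^s(\vec x)\leftarrow\phi\;\&\;q_1^{s_1}(\vec x_1)\;\&\cdots\&\;q_k^{s_k}(\vec x_k).
\]
These clauses restate the inductive definition of realizability. So $r^s$ holds of $\vec d$
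in the minimal model iff some shape with state $s$ is realizable at $\vec d$. Add
${\it cut}(\vec x)\leftarrow r_0^s(\vec x)$ for the states labeled $\{v\}$ or $(v,1]$. By
Theorem~\ref{thm:def}(ii), ${\it cut}$ denotes the $v$-cut. \qed
\end{proof}

The existence claim requires neither continuity nor computability of the modes.

\subsection{The Limits of Completeness}

We now fix the rule structure of a grammar and upper bounds for its factors, and let its
constraints and factors vary.

\begin{definition}[backbone]
A \emph{backbone} $\cS$ is a finite set of rules $r\leftarrow_f g(q_1,\ldots,q_k)$ over a
finite set of sorts. A program, over any constraint language, is an \emph{instance} of $\cS$
if its relation symbols can be mapped to sorts so that each clause, stripped of arguments and
constraint, becomes a rule of $\cS$ with the same or a lower factor.
\end{definition}

Several clauses may come from one rule. Define \emph{$\cS$-shapes} and \emph{$\cS$-loops} as
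before, with each node carrying a rule and a factor in $(0,f]$, where $f$ is the factor of
the rule. Let $X_r$ be the set of values of $\cS$-shapes of sort $r$. Shapes of instances map
to $\cS$-shapes of the same value, and any finitely many $\cS$-shapes occur in a common
instance. Hence all instances are damped iff no $\cS$-loop at any $r$ amplifies a member of
$X_r$.

Since the root factor can be lowered, $X_r$ is an interval containing $0$. Put
$B_r=\sup X_r$. If the modes are continuous, then $(B_r)_r$ is the least solution in $[0,1]$
of
\begin{equation}\label{eq:ceil}
B_r\geq f\cdot g(B_{q_1},\ldots,B_{q_k})\qquad\mbox{for all rules of }\cS.
\end{equation}
Indeed, it is a solution by continuity, and every solution bounds the values of
$\cS$-shapes by induction.

\begin{definition}[simple cycle]
A \emph{simple cycle} consists of distinct sorts $r_0,\ldots,r_{n-1}$, $n\geq1$, with
$r_n=r_0$, and, for $1\leq j\leq n$, a rule with head $r_j$ and a marked argument of sort
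$r_{j-1}$. Choose for each of these rules a positive factor not above its own, and for each
unmarked argument of sort $q$ a number in $[0,B_q]$. The $j$-th rule then becomes a function
$e_j$ of its marked argument. The cycle \emph{amplifies} if, for some such choice and some
$y\in[0,B_{r_0}]$, the function $h=e_n\circ\cdots\circ e_1$ satisfies
$h(y)>\max\{y,h(0)\}$.
\end{definition}

\begin{lemma}\label{lem:cycle}
Let $\cS$ have continuous modes. All instances of $\cS$ are damped iff no simple cycle
amplifies.
\end{lemma}

\begin{proof}
Suppose a simple cycle amplifies. The inequality is strict, the modes are continuous, and
$X_q$ is dense in $[0,B_q]$. So $y$ and the unmarked arguments can be moved into the sets
$X_q$, which gives an amplifying $\cS$-loop.

Conversely, take an amplifying $\cS$-loop with a shortest path from hole to root. Let
$r_0,\ldots,r_n=r_0$ be the sorts on this path, $h=e_n\circ\cdots\circ e_1$ its function, and
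$y$ an amplified value. Say that a function \emph{rises} at $z>0$ if its value at each $x<z$
is smaller than its value at $z$. Replace $y$ by the least point with the same image under
$h$. Then $0<y\in X_{r_0}$, $h$ rises at $y$, and $h(y)>y$.

Suppose $r_i=r_j$ with $0\leq i<j<n$. Split the path there, writing
$h=h_3\circ h_2\circ h_1$, where $h_1$ is the identity if $i=0$. Put $y'=h_1(y)$ and
$y''=h_2(y')$, both in $X_{r_i}$. Clearly $h_1$ rises at $y$, so $y'>0$. For $x'<y'$,
continuity gives $x<y$ with $x'\leq h_1(x)$, whence $h_3(h_2(x'))\leq h(x)<h(y)$. Thus
$h_3\circ h_2$ rises at $y'$. By the same argument $h_2$ rises at $y'$, and $h_3$ rises at
$y''>0$.
\begin{itemize}
\item If $y''>y'$, the shorter loop $h_2$ amplifies $y'$.
\item If $y''\leq y'$ and $i=0$, then $h_3(y'')>y\geq y''$, so the shorter loop $h_3$
amplifies $y''$.
\item If $y''\leq y'$ and $i>0$, delete the middle part and multiply the factor of $e_i$ by
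$\lambda=y''/y'$. The function $x\mapsto h_3(\lambda h_1(x))$ of this shorter loop rises at
$y$ and has the value $h(y)>y$ there.
\end{itemize}
Each case contradicts minimality. So the path is a simple cycle. \qed
\end{proof}

Iterating an amplifying loop need not give infinitely many values, since its function may
become constant. The next lemma shows that two damped copies of the loop, applied in a
suitable order, always give an increasing subsequence. We use Poincar\'e's rotation number
and include the classical facts needed about it.

\begin{lemma}\label{lem:rot}
Let $h:[0,1]\to[0,1]$ be continuous and nondecreasing, with $h(y)>\max\{y,h(0)\}$. There are
$x_0\in(0,y]$, factors $\lambda_0,\lambda_1\in(0,1]$, a computable sequence of bits
$\varepsilon_n$ and a computable sequence $1\leq n_1<n_2<\cdots$ such that the numbers
$x_{n+1}=\lambda_{\varepsilon_n}h(x_n)$ satisfy $x_{n_1}<x_{n_2}<\cdots$.
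\end{lemma}

\begin{proof}
Let $b$ be least with $h(b)=h(y)$. Then $0<b\leq y$, $h(b)>b$, and $h(x)<h(b)$ for $x<b$.
Choose $a\in(0,b)$ with $h(a)\geq b$, and put $H(s)=\ln h(\exp s)$ on $[\ln a,\ln b]$.

\smallskip\noindent
\emph{Case 1: $H(s')-H(s)<s'-s$ whenever $s<s'$.} Let $\lambda_0=\lambda_1=b/h(b)$. For
$a\leq x<b$ we have $1<h(b)/h(x)<b/x$, that is, $x<\lambda_0h(x)<b$. Take $x_0=a$,
$\varepsilon_n=0$ and $n_k=k$.

\smallskip\noindent
\emph{Case 2: $H(u+\sigma)-H(u)\geq\sigma$ for some $\ln a\leq u<u+\sigma\leq\ln b$.} Define
\[
\Gamma(s)=\min\{1,(H(u+\sigma s)-H(u))/\sigma\}\qquad(0\leq s\leq1).
\]
As $\Gamma(0)=0$ and $\Gamma(1)=1$, the rule $\Gamma(s+1)=\Gamma(s)+1$ extends $\Gamma$ to a
continuous nondecreasing function on $\mathbb R$. For $\theta\in[0,1]$ let
$F_\theta=\Gamma+\theta$.

Each iterate $F_\theta^n$ is nondecreasing and commutes with integer translations, so
$|F_\theta^n(s)-s-F_\theta^n(0)|\leq1$ for all $s$. The numbers $s_n=F_\theta^n(0)$ therefore
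satisfy $|s_{n+m}-s_n-s_m|\leq1$. By Fekete's lemma, $s_n/n$ has a limit $\omega(\theta)$ with
$|s_n/n-\omega(\theta)|\leq1/n$, and $F_\theta^n(s)/n$ has the same limit for every $s$. The
convergence is uniform in $\theta$, so $\omega$ is continuous. Since $\omega(0)=0$ and
$\omega(1)=1$, we can fix $\theta$ with $\omega=\omega(\theta)=\sqrt2-1$.

For integers $d\geq1$ and $l$, iteration shows that $F_\theta^d(s)\geq s+l$ implies
$d\omega\geq l$, and that $F_\theta^d(s)\leq s+l$ implies $d\omega\leq l$. Apply this with
$d=|n-m|$ and $s=s_{\min\{n,m\}}$, the case $n=m$ being trivial. By contraposition we obtain,
for all integers $p,q$,
\[
n\omega+p<m\omega+q\quad\Longrightarrow\quad s_n+p<s_m+q .
\]
Comparing with $s_0=0$ gives $\lfloor s_n\rfloor=\lfloor n\omega\rfloor$. It follows that the
fractional parts $z_n$ of $s_n$ are ordered like those of $n\omega$. In particular, they are
pairwise distinct and have no maximum. With the computable bits
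$\varepsilon_n=\lfloor(n+1)\omega\rfloor-\lfloor n\omega\rfloor$ we have
\[
z_{n+1}=\Gamma(z_n)+\theta-\varepsilon_n .
\]
If $\Gamma(z_n)=1$, then any $z_m>z_n$ would have $\Gamma(z_m)=1$ too, giving
$z_{m+1}=z_{n+1}$. So $\Gamma(z_n)<1$ for all $n$, and the truncation in $\Gamma$ is never
used.

Consequently $x_n=\exp(u+\sigma z_n)\in[a,b]$ satisfies
$x_{n+1}=\lambda_{\varepsilon_n}h(x_n)$, where
\[
\lambda_\varepsilon=\exp\bigl(u-H(u)+\sigma(\theta-\varepsilon)\bigr)\leq b/h(a)\leq1 .
\]
Let $n_1,n_2,\ldots$ be the positive indices at which the fractional part of $n\omega$ exceeds
all earlier ones. \qed
\end{proof}

\begin{theorem}[incompleteness]\label{thm:inc}
Let $\cS$ have continuous modes and an amplifying simple cycle. Then $\cS$ has an instance over
a Prolog constraint language for which the proof procedure is incomplete and which has a
$\Pi^0_2$-complete cut.
\end{theorem}

\begin{proof}
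By Lemma~\ref{lem:cycle}, some $\cS$-loop $C$ at a sort $r$ amplifies some $y\in X_r$. Apply
Lemma~\ref{lem:rot} to $h_C$. Let $C_\varepsilon$ be $C$ with its root factor multiplied by
$\lambda_\varepsilon$. Choose an $\cS$-shape $t_0$ of sort $r$ and value $x_0$, and put
$t_{n+1}=C_{\varepsilon_n}[t_n]$. Then $\val t_n=x_n$. All these shapes use only a finite set $Q$
of rules with chosen factors. Regard the members of $Q$ and the $\bot_q$ as function symbols, and
add numerals. The $t_n$ are now a computable sequence of ground terms.

Let $K_e$ be the $e$-th r.e.\ set. Let ${\it pick}(e,t)$ hold iff $e$ is a numeral and
$t=t_{n_j}$ for some $j$ with $1\leq j\leq|K_e|$. This relation is r.e., so it is available in a
Prolog constraint language. For each member $c$ of $Q$, say $q\leftarrow_f g(q_1,\ldots,q_k)$,
take the clause
\[
q(Z)\leftarrow_f Z=c(Z_1,\ldots,Z_k)\;\&\;g(q_1(Z_1),\ldots,q_k(Z_k)).
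\]
If $c$ is the root of $C_0$ or $C_1$, take also
\[
{\it top}(E)\leftarrow_f{\it pick}(E,c(Z_1,\ldots,Z_k))\;\&\;g(q_1(Z_1),\ldots,q_k(Z_k)).
\]
Mapping ${\it top}$ to $r$ shows that this program is an instance of $\cS$.

Let $\cA$ be its minimal model. For a symbol $q\neq{\it top}$, at most one clause applies to a
given term, and its body refers to the immediate subterms. By induction,
$\mu(t;q^\cA)=\val t$ for every shape $t$ over $Q$ of sort $q$. Hence
\[
\mu(e;{\it top}^\cA)=\sup\{x_{n_j}\mid1\leq j\leq|K_e|\},
\]
with $\sup\emptyset=0$. For $v=\lim_jx_{n_j}$, the $v$-cut of ${\it top}$ is
$\{e\mid K_e\mbox{ is infinite}\}$, which is $\Pi^0_2$-complete \cite{Rogers}. For such an $e$
the weight is $v$. But by Theorem~\ref{thm:def}(i), applied to the body atoms, each shape
realizable at $e$ has value at most some $x_{n_j}<v$. By Lemma~\ref{lem:lift}, the goal
${\it top}(E)\;\&\;E=e$ has no proof tree of value $v$. \qed
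\end{proof}

For this program the logical consequences of the form $E=e\;{}_v\!\!\rightarrow{\it top}(E)$ are
not r.e. No sound effective calculus can derive all of them. We can now state the main result.

\begin{theorem}[dichotomy]\label{thm:main}
For a backbone $\cS$ with continuous modes, the following are equivalent.
\begin{description}
\item[(i)] No simple cycle of $\cS$ amplifies.
\item[(ii)] The proof procedure is complete for every instance of $\cS$.
\item[(iii)] Every cut of every instance is defined by a finite unweighted program over the same
constraint language.
\item[(iv)] Every cut of every instance over a Prolog constraint language is r.e.
\end{description}
If they fail, some instance over a Prolog constraint language has a $\Pi^0_2$-complete cut. If
$\cS$ is also semialgebraic, it is decidable whether they hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cycle} and Theorems \ref{thm:comp} and \ref{thm:elim}, (i) implies (ii) and
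(iii). An unweighted program over a Prolog constraint language, together with the clauses defining
the constraints, is a pure Prolog program. So (iii) implies (iv). If (i) fails,
Theorem~\ref{thm:inc} refutes (ii) and (iv) and supplies the $\Pi^0_2$-complete cut.

There are finitely many simple cycles. In the semialgebraic case, the least solution of
(\ref{eq:ceil}) is first-order definable in the real field, and hence so is the statement that a
given cycle amplifies. It is decidable by \cite{Tarski}. \qed
\end{proof}

\begin{remark}
Suppose that each mode, as a function of any one argument with the others fixed, is constant or
strictly increasing. Polynomial modes are of this kind. Then a loop that amplifies $y$ gives
$y<h(y)<h(h(y))<\cdots$, and the construction of Theorem~\ref{thm:inc} needs no change of factors.
So for these modes, a backbone is damped, when read as a program, iff the proof procedure is
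complete for all its instances with unchanged factors.
\end{remark}

\begin{example}\label{ex:cont}
Read Example~\ref{ex:toy} as a backbone. Then $B_p=B_q=1$ and $B_a=B_s=\tau$. For the cycle based at
$p$, the inequality $h(y)>h(0)$ requires $y>1-\tau$. In that case $h(y)\leq(y+\tau)/2$, so $h(y)>y$
requires $y<\tau$. For the cycle based at $s$ we have $h(y)\leq\max\{0,y/2+\tau-1/2\}$. Thus neither
amplifies if $\tau\leq1/2$. If $\tau>1/2$, the first cycle with the largest choices has
$h(1/2)=\tau/2+1/4>1/2=h(0)$. So the proof procedure is complete for all instances exactly when
$\tau\leq1/2$.
\end{example}

\begin{example}\label{ex:rot}
Take the rules $r\leftarrow_1$, $r\leftarrow_1\min\{1,2r\}$ and $r\leftarrow_{1/3}r$. Every
$\cS$-loop has a function of the form $\min\{d,\kappa y\}$, whose iterates are nonincreasing or
eventually constant. No single loop therefore produces an infinite increasing sequence. Yet the
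second rule amplifies, and completeness fails for some instance. Indeed, the values
$2^i3^{-j}\leq1$ are dense in $[0,1]$.
\end{example}

\section{Combination Modes and Weighted CLGs}

We can now say which continuous modes may be used freely beside $\min$. A \emph{conjunctor} is a mode
bounded by each of its arguments. Write $\vec x[i{:=}0]$ for $\vec x$ with its $i$-th coordinate set to
zero.

\begin{corollary}\label{cor:modes}
For a set ${\cal M}$ of continuous modes, the following are equivalent.
\begin{description}
\item[(a)] The proof procedure is complete for all programs whose modes are minima or members of
${\cal M}$.
\item[(b)] For each $g\in{\cal M}$, if $g(\vec x)>x_i$ then $g(\vec x)=g(\vec x[i{:=}0])$.
\item[(c)] Each $g\in{\cal M}$ is a finite maximum of conjunctors applied to subsets of its arguments,
constants being allowed.
\end{description}
Continuity is needed only to pass from (a) to the other conditions.
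\end{corollary}

\begin{proof}
Property (b) holds for $\min$ and is preserved by factors. Under (b), each step $e$ of a loop thus
satisfies $e(y)\leq y$ or $e(y)=e(0)$, for every $y$. This passes to a composite $e'\circ e$. If
$e(y)=e(0)$ or $e'(e(y))=e'(0)$, then $e'(e(y))=e'(e(0))$, and otherwise $e'(e(y))\leq e(y)\leq y$. So
all the programs in question are damped, which gives (a). If $g$ violates (b), the backbone with rules
$r\leftarrow_1$ and $r\leftarrow_1g(r,\ldots,r)$ has an amplifying cycle of length one, and (a) fails
by Theorem~\ref{thm:inc}.

Assume (b). For a set $J$ of positions, let $g_J(\vec x)$ be the minimum of the $x_j$, $j\in J$, and of
the value of $g$ after setting all coordinates outside $J$ to zero. This is a conjunctor in the
arguments $J$, and $g_J\leq g$. For $J=\{j\mid x_j\geq g(\vec x)\}$, repeated use of (b) gives
$g_J(\vec x)=g(\vec x)$. So $g=\max_Jg_J$. Conversely, under (c), if $g(\vec x)>x_i$, then a conjunctor
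attaining the maximum does not involve position $i$. This gives (b). \qed
\end{proof}

Up to reversal of the order, (b) is the weak superiority of \cite{RR}, introduced there for
shortest-path algorithms. The corollary shows that among continuous modes it is also necessary for
completeness.

This settles the two cases raised in \cite{Riezler}. The product used in Eisele's probabilistic CLGs
\cite{Eisele} is a conjunctor, so completeness holds when an atom is weighted by its best proof. For
sums in the style of Erbach \cite{Erbach}, the suggestion is false. The truncated sum $\min\{1,x+y\}$
and every mean $wx+(1-w)y$ with $0<w<1$ violate (b) at $(1/4,1/2)$. A formalism that admits such a mode
without restriction, over Prolog constraints, has no sound and complete effective calculus. An
individual grammar may still use these modes safely, even recursively, and Theorem~\ref{thm:main}
provides the test. If its backbone passes, parsing above a fixed threshold reduces to ordinary CLP by
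Theorem~\ref{thm:elim}.

Lemma~\ref{lem:aut} also has a consequence outside grammar. Let ${\cal G}$ be a finite set of monotone
functions $\mathbb R^k\to\mathbb R$, of arities $k\geq1$, and let $Z\subset\mathbb R$ be finite and
nonempty. Let ${\cal F}({\cal G},Z)$ be the least superset of $Z$ that contains $g(\vec x)$ whenever
$g\in{\cal G}$, it contains all $x_i$, and $g(\vec x)>\max_ix_i$. For a single linear $g$, Bufetov,
Nivasch and Pakhomov decide membership in the topological closure of this set, and they leave
membership in the set itself open \cite[Theorem 1.4 and the sentence following it]{BNP}.

\begin{corollary}\label{cor:fus}
Membership in ${\cal F}({\cal G},Z)$ is decidable if the functions are semialgebraic and all
coefficients, the members of $Z$ and the input are algebraic. For semialgebraic functions and
arbitrary real data, it is decidable with exact real arithmetic and comparisons.
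\end{corollary}

\begin{proof}
The set is the closure of $Z$ under the functions $g'(\vec x)=\max\{g(\vec x),x_1,\ldots,x_k\}$.
Transport these along the decreasing bijection $\kappa(x)=1/(1+x-\min Z)$ from $[\min Z,\infty)$ to
$(0,1]$, and give them the value $0$ when some argument is $0$. The results are semialgebraic
conjunctors. With facts of weight $\kappa(z)$ for $z\in Z$, they form a damped program with one sort
$r$, and $W_r=\{0\}\cup\kappa({\cal F}({\cal G},Z))$.

For $x\geq\min Z$, compute the automaton of Lemma~\ref{lem:aut} for $v=\kappa(x)$, and check whether a
state labeled $\{v\}$ is reachable. For real data, quantifier elimination reduces each test in that
lemma to sign tests of polynomials in the data. \qed
\end{proof}

\section{Conclusion}

Completeness of quantitative CLP extends from the minimum rule to all damped programs with monotone
modes, and for these programs weights can be eliminated at each threshold. For backbones with
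continuous modes the condition is exact and can be read off the simple cycles. Its failure excludes
every effective calculus for some instance.

Two restrictions remain. First, the converse needs continuity. With a fact of weight 1 and the
recursive mode that sends $[1/2,1]$ to $1$ and everything else to $0$, a cycle amplifies, but every
instance has only finitely many values, so completeness holds. Second, apart from the strictly
increasing case, the converse allows factors to be lowered. We have not obtained an exact cycle
criterion for discontinuous modes, or for general modes with fixed factors.

\end{document}
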